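# Candidate points for stochastic programs with integer recourse: a short proof by monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a two-stage stochastic program with continuous first stage, complete pure integer recourse, integral recourse matrix, dual feasible second-stage relaxation and finitely many right-hand side scenarios. Schultz, Stougie and van der Vlerk proved that if such a program has an optimal solution, then it has one in an explicit countable set of candidate points. We prove this in a few lines with a single linear program, without semicontinuity, closures or case distinctions. If the continuous relaxation has a non-empty bounded solution set, the argument also shows that an optimal solution exists and can be found in a finite set of candidates.

## 1 Introduction

The subject of this note is the two-stage problem

$$\min\{f(x) = cx + Q(x) \ :\ x \in C\} \tag{1}$$

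with expected recourse cost

$$Q(x) = E_\xi\, v(Tx-\xi) \tag{2}$$

and second-stage value function

$$v(s) = \inf\{qy \ :\ Wy \ge s,\ y \in \mathbb{Z}^m_+\}. \tag{3}$$

The feasible set $C=\{x\in\mathbb{R}^n_+ : Ax\ge b\}$ is non-empty. The $p\times m$ matrix $W$ is integral, the random vector $\xi\in\mathbb{R}^p$ has finite support, and $A,b,c,q,T$ are real and of matching sizes. We work under the usual conditions that make $v$ finite, listed in Section 2.1.

In this setting $\mathbb{R}^n$ splits into countably many cells on which $Q$ is constant. Schultz, Stougie and van der Vlerk [7] call a point a candidate if it is a vertex of the feasible part of its own cell. Their enumeration algorithm rests on the theorem that, whenever (1) has an optimal solution, some candidate is optimal [7, Theorem 3.1].

The obstacle to a proof is that the cells need not be closed. The argument in [7], which is the only one known to us, minimizes $cx$ over the closure of a cell and then asks whether the resulting vertex belongs to that cell. If it does not, its objective value is controlled by a limit argument and the lower semicontinuity of $Q$, which is taken from [6]. One must then also see that the point is a vertex of the new cell in which it lies.

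We avoid these steps by changing one sign. A cell is given by equations between rounded right-hand sides. Replacing "$=$" by "$\le$" gives a closed polyhedron that is a union of whole cells, and on which $Q$ is no larger than on the original cell. One linear program over the feasible part of this polyhedron delivers the candidate.

The ingredients are familiar. Ahmed, Tawarmalani and Sahinidis [1] exploit the monotonicity of $v$ in a branch-and-bound method in the space of tenders $Tx$. Closest to our polyhedron are the one-sided tender constraints in the value function reformulation of Kong, Schaefer and Hunsaker [3], which treats integer first-stage variables; see also Trapp, Prokopyev and Schaefer [8]. Keeping integer decisions fixed and solving the remaining linear program is a standard device, used for instance by Ralphs and Hassanzadeh [4]. Our contribution is the observation that these ideas prove the theorem of [7] directly.

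Section 2 contains the proof. In Section 3 we recover the reduction to finitely many candidates, using the level sets introduced for this purpose in [7]. Section 4 records which properties of the model were needed.

## 2 Reduction to a countable set

### 2.1 Assumptions

The following hold throughout.

(i) Every $s\in\mathbb{R}^p$ satisfies $Wy\ge s$ for some $y\in\mathbb{Z}^m_+$.

(ii) Some row vector $u\in\mathbb{R}^p_+$ satisfies $uW\le q$.

(iii) The support of $\xi$ is $\{\xi^1,\dots,\xi^r\}$, with probabilities $p^1,\dots,p^r$.

(iv) The matrix $W$ is integral.

These are the assumptions of [7], whose moment condition follows from (iii). By (ii), every $y\ge 0$ with $Wy\ge s$ has $qy\ge uWy\ge us$. Together with (i) this shows that $v$ and $Q$ are real-valued.

A *vertex* of a convex set is a point of the set that is not the midpoint of two distinct points of the set. A vertex of a set is therefore a vertex of every convex subset that contains it. The only result quoted in the proof of the main theorem is the fundamental theorem of linear programming [2, Chapter 2], on which the proof in [7] relies as well.

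(LP) *A linear function that is bounded below on a non-empty polyhedron containing no line attains its minimum over that polyhedron at a vertex.*

### 2.2 Candidate points

Rounding and inequalities between vectors are understood componentwise. Put

$$k(x)=\big(\lceil Tx-\xi^1\rceil,\dots,\lceil Tx-\xi^r\rceil\big)\in\mathbb{Z}^{rp}.$$

The *cell* of $\bar x$ is the convex set $C(\bar x)=\{x\in\mathbb{R}^n : k(x)=k(\bar x)\}$.

**Definition 2.1** ([7]) The *set of candidates* is

$$V=\{x\in C \ :\ x \text{ is a vertex of } C(x)\cap C\}.$$

**Example 2.1** Take $C=[0,3]$, $c=q=T=W=1$ and $\xi=0$. Then $f(x)=x+\lceil x\rceil$ on $C$, and $V=\{0,1,2,3\}$. The cell of $\bar x=5/2$ is $(2,3]$. The function $cx$ has no minimum on this cell, and the only vertex of the cell is worse than $\bar x$. By contrast, the set $\{x\in C: k(x)\le k(\bar x)\}=[0,3]$ is closed, and minimizing $cx$ over it gives the optimal candidate $0$. $\triangleleft$

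The second assertion of the next theorem is Theorem 3.1 of [7]. The hypothesis $V\neq\emptyset$ made there is not needed.

**Theorem 2.1** *Assume (i)–(iv). If $f$ is bounded below on $C$, then for every $\bar x\in C$ there is an $\hat x\in V$ with $f(\hat x)\le f(\bar x)$. In particular, if (1) has an optimal solution, then it has one in $V$.*

**Proof.** For $t\in\mathbb{R}$ and $z\in\mathbb{Z}$, the inequalities $\lceil t\rceil\le z$ and $t\le z$ are equivalent. Hence

$$P=\{x\in C : k(x)\le k(\bar x)\}=\{x\in C : Tx-\xi^i\le\lceil T\bar x-\xi^i\rceil,\ i=1,\dots,r\}$$

is a polyhedron, and $\bar x\in P\subset\mathbb{R}^n_+$.

Any recourse decision $y$ that is feasible for $\bar x$ in scenario $i$ has $Wy\ge\lceil T\bar x-\xi^i\rceil$, because $Wy$ is integral. It is thus feasible in that scenario for every $x\in P$, so

$$Q(x)\le Q(\bar x)\qquad\text{for all } x\in P. \tag{4}$$

On $P$ we therefore have $cx\ge f(x)-Q(\bar x)$, which is bounded below. By (LP), some vertex $\hat x$ of $P$ minimizes $cx$ over $P$. Then $c\hat x\le c\bar x$ and $Q(\hat x)\le Q(\bar x)$, so $f(\hat x)\le f(\bar x)$.

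Finally, $k(\hat x)\le k(\bar x)$ gives $\hat x\in C(\hat x)\cap C\subset P$. The vertex $\hat x$ of $P$ is thus a vertex of $C(\hat x)\cap C$, that is, $\hat x\in V$. $\square$

**Remark 2.1** The inclusion $C\subset\mathbb{R}^n_+$ serves only to exclude lines from $P$. The theorem remains true for an arbitrary polyhedron $C$, such as the one in [7, Example 7.2], provided that $V\ne\emptyset$. Indeed, suppose that $P$ contains a line with direction $w\neq 0$. Then $Tw=0$ and $C+\mathbb{R}w=C$. Every $x\in C$ is then the midpoint of the points $x\pm w\in C(x)\cap C$, and $V$ is empty.

**Remark 2.2** Inequality (4) also gives a test for discarding a point $\bar x\in C$. Call row $j$ *tight* if $T_j\bar x-\xi^i_j$ is an integer for some $i$. Suppose that $w$ is a feasible direction of $C$ at $\bar x$ with $cw<0$ and with $T_jw\le0$ for all tight rows. For small $\varepsilon>0$ we have $\bar x+\varepsilon w\in P$, and so $f(\bar x+\varepsilon w)<f(\bar x)$. Lemma 6.1 of [7] is the case in which $w$ runs along one of the line segments of their enumeration scheme.

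## 3 Reduction to a finite set using level sets

We first check that $V$ is locally finite, which also shows that it is countable.

**Lemma 3.1** *Assume (i)–(iv), and let $L\subset C$ be bounded. Then $V\cap L$ is finite, and $f$ is bounded on $L$.*

**Proof.** The map $k$ takes finitely many values on $L$. Inequality (4), whose proof did not use any bound on $f$, shows that feasible points with the same value of $k$ have the same value of $Q$. Hence $f$ is bounded on $L$.

Let $\bar x\in V\cap L$. The set $C(\bar x)\cap C$ is obtained from the polyhedron $P=\{x\in C : k(x)\le k(\bar x)\}$ by adding the inequalities

$$T_jx-\xi^i_j>\lceil T_j\bar x-\xi^i_j\rceil-1,\qquad i=1,\dots,r,\quad j=1,\dots,p.$$

These hold in a neighborhood of $\bar x$, so the two convex sets coincide near $\bar x$, and $\bar x$ is a vertex of $P$. Only finitely many polyhedra $P$ occur as $\bar x$ ranges over $V\cap L$, and each has finitely many vertices. $\square$

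The next result does not presuppose that (1) has an optimal solution.

**Theorem 3.1** *Assume (i)–(iv). Let $x^0\in C$, and let $L\subset C$ be a bounded set containing*

$$S=\{x\in C : f(x)\le f(x^0)\}.$$

*Then $V\cap L$ is finite and non-empty, and every minimizer of $f$ over $V\cap L$ is an optimal solution of (1).*

**Proof.** By Lemma 3.1, $V\cap L$ is finite and $f$ is bounded on $L$. Since $f>f(x^0)$ on $C\setminus L$, the function $f$ is bounded below on $C$. Theorem 2.1 now gives, for each $x\in S$, a candidate $\hat x$ with $f(\hat x)\le f(x)$. This candidate lies in $S\subset L$. So $V\cap L$ is non-empty, and a best point of it is at least as good as every point of $S$, hence as every point of $C$. $\square$

Following [7], we obtain a suitable set $L$ from the continuous relaxation

$$\min\{cx+Q_R(x) \ :\ x\in C\}, \tag{5}$$

where $Q_R$ is defined by (2) and (3) with $\mathbb{R}^m_+$ in place of $\mathbb{Z}^m_+$.

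**Corollary 3.1** *Assume (i)–(iv), and suppose that the set of optimal solutions of (5) is non-empty and bounded. For any $x^0\in C$, put*

$$L=\{x\in C : cx+Q_R(x)\le f(x^0)\}.$$

*Then $V\cap L$ is finite and contains an optimal solution of (1).*

**Proof.** Since $Q_R\le Q$, we have $S\subset L$. The function $Q_R$ is real-valued by the estimate in Section 2.1. It is convex because convex combinations of feasible second-stage decisions are feasible for the corresponding combinations of right-hand sides. Thus $cx+Q_R(x)$, extended by $+\infty$ outside $C$, is a closed proper convex function. If one lower level set of such a function is non-empty and bounded, then all of them are bounded [5, Corollary 8.7.1]. The solution set of (5) is such a level set. Therefore $L$ is bounded and Theorem 3.1 applies. $\square$

Theorem 3.1 also covers the polyhedral outer approximations of $L$ used in [7], whenever they are bounded.

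## 4 Concluding remarks

The proof of Theorem 2.1 uses two facts about the model: the condition $k(x)\le k(\bar x)$ is a finite system of linear inequalities in $x$, and it implies $Q(x)\le Q(\bar x)$. Both persist if $T$, $q$ and the integral matrix $W$ depend on the scenario, as long as the second-stage values are finite and $k$ is formed with each scenario's own $T$. They also persist if the expectation is replaced by any real-valued nondecreasing function of the $r$ second-stage values, such as their maximum or a quantile. Theorems 2.1 and 3.1 hold in these settings with the same proofs.

The argument does depend on the integrality of $Wy$, so it does not cover second stages with continuous variables. The candidate set is exactly that of [7], and their enumeration scheme applies to it unchanged.

## References

[1] S. Ahmed, M. Tawarmalani, and N.V. Sahinidis. A finite branch-and-bound algorithm for two-stage stochastic integer programs. *Mathematical Programming*, 100:355–377, 2004.

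[2] D. Bertsimas and J.N. Tsitsiklis. *Introduction to Linear Optimization.* Athena Scientific, Belmont, 1997.

[3] N. Kong, A.J. Schaefer, and B. Hunsaker. Two-stage integer programs with stochastic right-hand sides: a superadditive dual approach. *Mathematical Programming*, 108:275–296, 2006.

[4] T.K. Ralphs and A. Hassanzadeh. On the value function of a mixed integer linear optimization problem and an algorithm for its construction. Technical Report 14T-004, COR@L Laboratory, Lehigh University, 2014.

[5] R.T. Rockafellar. *Convex Analysis.* Princeton University Press, Princeton, 1970.

[6] R. Schultz. On structure and stability in stochastic programs with random technology matrix and complete integer recourse. *Mathematical Programming*, 70:73–89, 1995.

[7] R. Schultz, L. Stougie, and M.H. van der Vlerk. Solving stochastic programs with integer recourse by enumeration: a framework using Gröbner basis reductions. *Mathematical Programming*, 83:229–252, 1998.

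[8] A.C. Trapp, O.A. Prokopyev, and A.J. Schaefer. On a level-set characterization of the value function of an integer program and its application to stochastic programming. *Operations Research*, 61:498–511, 2013.
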